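# Randomized inverse iteration for the joint eigenvalues nearest to a target

Claude

*Autonomous unpublished manuscript*

**Abstract.** One random linear combination of $d$ commuting $n\times n$ matrices reveals all their joint eigenvalues. We ask whether random combinations can also deliver just the joint eigenvalues nearest to a target in $\mathbb C^d$, as shift-and-invert does for a single matrix, and how many factorizations this takes. We show that inverse iteration with a new combination in every step converges at the ratio of the Euclidean distances to the target, even for defective families. With suitable shifts, $\gamma^{-1}\min\{\sqrt d,\gamma^{-1}\}$ factorizations resolve a relative gap $\gamma$, up to logarithmic factors. For $d\ge2$, we prove that this number is optimal among adaptive Krylov-type methods, again up to logarithmic factors. For two-parameter eigenvalue problems, each step reduces to a Sylvester equation.

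## 1 Introduction

Consider a commuting family $\mathcal A=\{A_1,\dots,A_d\}$ of complex $n\times n$ matrices. Its *joint eigenvalues* $\lambda^{(1)},\dots,\lambda^{(n)}\in\mathbb C^d$ are read off the diagonals of a simultaneous triangular form. The linear combination
$$A(\mu)=\mu_1A_1+\dots+\mu_dA_d$$
has the eigenvalues $\mu\cdot\lambda^{(j)}$, where $\mu\cdot z=\sum_k\mu_kz_k$. He, Kressner and Plestenjak [9] draw one $\mu$ uniformly from the unit sphere, diagonalize $A(\mu)$, and recover all joint eigenvalues from Rayleigh quotients. Earlier uses of a random combination include [4, 8].

For large problems, often only the joint eigenvalues nearest to a target $\tau\in\mathbb C^d$ are wanted. When $d=1$, a single factorization of $A_1-\tau I$ suffices for inverse iteration. When $d\ge2$, inverse iteration with $A(\mu)-(\mu\cdot\tau)I$ finds the eigenvalues nearest to a *hyperplane* through $\tau$, and these may be far from $\tau$. This suggests the question studied here: *can shifted linear combinations target a point, and how many of them must be factorized?*

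They can, provided that the combination is changed during the iteration. If the wanted eigenvalues are separated from the others by a relative gap $\gamma$ in their distance to $\tau$, the number of factorizations needed for $d\ge2$ is
$$\frac1\gamma\,\min\Big\{\sqrt d,\ \frac1\gamma\Big\},\tag{1}$$
up to powers of $\log(n/\gamma)$. The upper bound holds for every commuting family. The lower bound holds for adaptive Krylov-type methods with at most $cn^{1/6}$ steps, which may reuse factorizations freely. We also show that solves with one fixed combination, with any shifts, require at least $cn^{1/6}$ steps already for $d=2$ and constant $\gamma$. Redrawing the combination requires $\mathcal O(\log n)$ steps in that case.

The closest earlier methods are the following. Iterations for a selected root of a polynomial system [2] minimize or maximize the modulus of one fixed polynomial. Arnoldi and subspace iterations for multiparameter eigenvalue problems [11, 14] target one component of the eigenvalue. Jacobi–Davidson methods [10, 11] accept a point as target, but we know of no guarantee that they find the nearest eigenvalue. The recent contour method of Graf and Townsend [6] computes the eigenvalues of an analytic multiparameter problem inside a region. It works with the matrices defining that problem and integrates over a surface of real dimension $2d-1$. We are not aware of an earlier upper or lower bound of the form (1).

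Our proofs borrow several ideas. Averages of logarithms of linear forms represent norms [12]. Poles of rational filters can be placed using logarithmic potentials [16] and stratified sampling [7]. The lower bound uses motion parallel to the nearest hyperplanes, as in [13], and a likelihood ratio for a planted eigenvector, as in [15].

Section 2 collects preliminaries and Section 3 states the algorithm. Sections 4 and 5 prove the upper and lower bounds in (1). Section 6 treats two-parameter eigenvalue problems. Two scalar estimates are proved in the appendix.

## 2 Preliminaries

### 2.1 Invariant subspaces and rational filters

After replacing $A_k$ by $A_k-\tau_kI$, we may take $\tau=0$. Set $r_j=\|\lambda^{(j)}\|_2$ and suppose that $0<r_1\le\dots\le r_n$. Throughout, we assume that
$$r_s\le(1-\gamma)\rho,\qquad r_{s+1}\ge\rho\tag{2}$$
for some $1\le s<n$, $\rho>0$ and $0<\gamma<1$.

The space $\mathbb C^n$ is the direct sum of the joint root subspaces of $\mathcal A$. On the one belonging to $\lambda$, all $A_k-\lambda_kI$ are nilpotent. Hence there is $X=[X_1\ X_2]$, with $X^{-1}=[Y_1\ Y_2]^*$, such that
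$$X^{-1}A_kX=\operatorname{diag}\big(A^{(k)}_{11},A^{(k)}_{22}\big),$$
where the $s\times s$ family $\mathcal A_{11}=\{A_{11}^{(k)}\}$ has the joint eigenvalues $\lambda^{(1)},\dots,\lambda^{(s)}$. If $\mathcal A$ is diagonalizable, we let $X$ diagonalize it.

For $V\in\mathbb C^{n\times s}$ with $Y_1^*V$ invertible, put $Z(V)=Y_2^*V(Y_1^*V)^{-1}$. The range of $V$ equals that of $X_1+X_2Z(V)$, so $Z(V)$ measures the error of $V$ as an approximation to the wanted subspace.

A *filter* with $m$ factors is a function
$$f(z)=\prod_{t=1}^m\frac1{\mu^{(t)}\cdot z-\sigma_t},\qquad\text{with}\qquad f(\mathcal A)=\prod_{t=1}^m\big(A(\mu^{(t)})-\sigma_tI\big)^{-1},$$
that is finite at all joint eigenvalues. Its *contraction factor* is
$$q=\max_{i\le s<j}\ |f(\lambda^{(j)})|\,/\,|f(\lambda^{(i)})|.$$

**Lemma 2.1.** *The matrices $Z_\ell=Z(f(\mathcal A)^\ell V)$ satisfy $\limsup_\ell\|Z_\ell\|_F^{1/\ell}\le q$. If $\mathcal A$ is diagonalizable, then $\|Z_\ell\|_F\le q^\ell\|Z_0\|_F$.*

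*Proof.* We have
$$Z_\ell=f(\mathcal A_{22})^\ell\,Z_0\,f(\mathcal A_{11})^{-\ell}.\tag{3}$$
The spectral radii of $f(\mathcal A_{22})$ and $f(\mathcal A_{11})^{-1}$ have product $q$. In the diagonalizable case both matrices are diagonal. ∎

### 2.2 Random unit vectors

Let $\mu$ be uniform on the unit sphere of $\mathbb C^k$. For $k\ge2$ and $\|a\|_2=1$, the variable $\mu\cdot a$ has density $\frac{k-1}{\pi}(1-|w|^2)^{k-2}$ on the unit disc. In particular, this density is at most $k/\pi$. It also follows that, for all $k\ge1$, $\|a\|_2\le1$ and $t\ge0$,
$$\operatorname{Prob}\big(|\mu\cdot a|^2\ge t\big)\le e^{1-kt}.\tag{4}$$

**Lemma 2.2.** *For nonzero $a,b\in\mathbb C^k$ and $0\le\theta\le1/2$,*
$$\mathbb E\,\Big|\frac{\mu\cdot a}{\mu\cdot b}\Big|^\theta\le e^{\theta^2}\Big(\frac{\|a\|_2}{\|b\|_2}\Big)^\theta .$$

*Proof.* We may normalize $a$ and $b$ and replace $\mu$ by a standard complex Gaussian vector. By Cauchy–Schwarz, the square of the expectation is at most $\Gamma(1+\theta)\Gamma(1-\theta)=\pi\theta/\sin\pi\theta$. The logarithm of this function is a power series in $\theta^2$ with positive coefficients and no constant term. Comparison with $\theta=1/2$ bounds it by $4\theta^2\log(\pi/2)\le2\theta^2$. ∎

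## 3 Randomized inverse iteration

Algorithm 1 offers two ways to choose the filter. The second uses a partition of the disc $|\sigma|\le b$ into $N^2$ *cells* of equal area. For $l=1,\dots,N$, the ring $(l-1)b/N\le|\sigma|\le lb/N$ is cut into $2l-1$ congruent sectors.

> **Algorithm 1** (Randomized joint inverse iteration)
>
> **Input:** A commuting family $\mathcal A$, a starting matrix $V\in\mathbb C^{n\times s}$, and either the option RAND with an integer $m$ or the option STRAT with parameters $b,N$.
>
> 1. RAND: Draw $\mu^{(1)},\dots,\mu^{(m)}$ independently and uniformly from the unit sphere, and set all $\sigma_t=0$.
> 2. STRAT: Draw a Haar unitary $d\times d$ matrix $U$. For each column $\mu$ of $U$ and each cell, draw $\sigma$ independently and uniformly from that cell. This gives $m=dN^2$ pairs $(\mu^{(t)},\sigma_t)$.
> 3. Factorize the $m$ matrices $A(\mu^{(t)})-\sigma_tI$.
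> 4. Repeat the following *sweep*: for $t=1,\dots,m$, replace $V$ by an orthonormal basis for the range of $(A(\mu^{(t)})-\sigma_tI)^{-1}V$.
> 5. Return $V$ and $\{V^*A_1V,\dots,V^*A_dV\}$.

The factorizations exist almost surely. For $s=1$, the output is the one-sided Rayleigh quotient of [9]. For $s>1$, it is within $\mathcal O(\|Z(V)\|_F)$ of a commuting family with joint eigenvalues $\lambda^{(1)},\dots,\lambda^{(s)}$, so it can be passed to the algorithm of [9].

**Redrawn combinations.** No nonconstant holomorphic function has a modulus depending only on $\|z\|_2$ when $d\ge2$. Random linear forms have this property on average:
$$\mathbb E\log|\mu\cdot z|=\log\|z\|_2+\mathbb E\log|\mu_1|.\tag{5}$$
RAND exploits this identity. It does not need to know $\rho$.

**Stratified shifts.** The fluctuations around (5) grow like $\sqrt m$. STRAT reduces them by using that evenly spread shifts create a quadratic potential, and that $\sum_k|\mu^{(k)}\cdot z|^2=\|z\|_2^2$ holds exactly for an orthonormal basis. Its parameters depend on $\rho$ and $\gamma$.

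## 4 Convergence bounds

### 4.1 Redrawn combinations

**Theorem 4.1.** *For every commuting family satisfying (2), the following statements hold for RAND.*

1) *With probability at least $1-s(n-s)e^{-\gamma^2m/16}$, we have $q\le e^{-\gamma m/2}$.*

2) *Let $f_m$ be the filter formed from the first $m$ terms of an infinite independent sequence $\mu^{(1)},\mu^{(2)},\dots$. Then, almost surely,*
$$\limsup_{m\to\infty}\|Z(f_m(\mathcal A)V)\|_F^{1/m}\le r_s/r_{s+1}.$$

*Proof.* For $i\le s<j$ we have $r_i/r_j\le e^{-\gamma}$. By Lemma 2.2 and independence,
$$\mathbb E\,\big|f(\lambda^{(j)})/f(\lambda^{(i)})\big|^\theta\le e^{m(\theta^2-\gamma\theta)}.\tag{6}$$
Markov's inequality with $\theta=\gamma/4$ shows that this ratio exceeds $e^{-\gamma m/2}$ with probability at most $e^{-\gamma^2m/16}$. A union bound gives 1).

On the root subspace of $\lambda$, write $A(\mu^{(t)})=(\mu^{(t)}\cdot\lambda)(I+N_t)$. The $N_t$ commute and are strictly upper triangular in a common basis. Thus $\prod_{t\le m}(I+N_t)^{\pm1}$ is a polynomial in the $N_t$ of degree less than $n$, with coefficients of modulus at most one. Its norm is at most $n(1+\sum_{t\le m}\|N_t\|_2)^n$.

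Since $\mathbb E|\mu\cdot\lambda|^{-1}<\infty$, the strong law of large numbers shows that this bound grows only polynomially in $m$. The same law and (5) give
$$\tfrac1m\log|f_m(\lambda)|\to-\log\|\lambda\|_2-\mathbb E\log|\mu_1|.$$
Now 2) follows from (3) with $\ell=1$. ∎

The rate in 2) is that of classical inverse subspace iteration, with moduli replaced by Euclidean norms. Neither statement depends on $d$.

### 4.2 Stratified shifts

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Assume (2), let $0<\delta<1$, and apply STRAT with*
$$L=\log\frac{3nd}{\gamma\delta},\qquad \alpha=\min\Big\{1,\frac{2L}d\Big\},\qquad b=\rho\sqrt\alpha,\qquad N=\Big\lceil\big(C_0\alpha\sqrt d\,L/\gamma\big)^{1/2}\Big\rceil .$$
*Then*
$$m\le2d+2C_0\,\gamma^{-1}\sqrt d\,L\min\{d,2L\},$$
*and, with probability at least $1-\delta$,*
$$q\le\exp\Big(-\frac{\gamma m}{4\min\{d,2L\}}\Big)\le\frac12 .$$

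*Proof.* The bound on $m$ follows from $\lceil x\rceil^2\le2x^2+2$. Put $M=N^2$ and $F=-\log|f|$. Define $\psi(x)=x$ for $0\le x\le1$ and $\psi(x)=1+\log x$ for $x\ge1$. By Lemma A.1,
$$\mathbb E[F(z)\mid U]=m\big(\log b-\tfrac12\big)+\frac M2\Psi(z),\qquad \Psi(z)=\sum_{\mu}\psi\Big(\frac{|\mu\cdot z|^2}{b^2}\Big),$$
where the sum runs over the columns of $U$.

Since $\psi(x)\le x$, we have $\Psi(\lambda^{(i)})\le r_i^2/b^2\le(1-\gamma)/\alpha$ for $i\le s$.

By (4), except with probability $nde^{-L}$, we have $|\mu\cdot\lambda^{(j)}|^2\le\alpha r_j^2$ for all $j$ and all columns $\mu$. On this event, monotonicity of $\psi$ gives
$$\Psi(\lambda^{(j)})\ge\Psi(\rho\lambda^{(j)}/r_j)=1/\alpha\qquad(j>s).$$
The conditional means of $F$ at the two groups of eigenvalues therefore differ by at least
$$G=\frac{M\gamma}{2\alpha}\ge\frac{C_0}2\sqrt d\,L .$$

Given $U$, the variable $F(z)$ is a sum of $d$ independent sums of the kind in Lemma A.1. Markov's inequality with $\theta=\pm d^{-1/2}$ yields
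$$\big|F(z)-\mathbb E[F(z)\mid U]\big|\le\sqrt d\,(C_1\log2M+L),$$
except with probability $2e^{-L}$. For $C_0\ge1$ we have $M\le4C_0\sqrt d\,L/\gamma$, and hence $\log2M\le(2+\log8C_0)L$. If $C_0$ is large enough, the deviation is thus at most $G/4$.

Applying this at all $n$ eigenvalues gives $\log q\le-G/2=-\gamma m/(4\alpha d)$. The total failure probability is at most $nde^{-L}+2ne^{-L}\le\delta$. ∎

For fixed $d$, Theorem 4.2 uses $\mathcal O(\gamma^{-1}\log(n/\gamma\delta))$ factorizations. Each further digit of accuracy then costs $\mathcal O(\gamma^{-1})$ solves per vector, as it does for a single matrix. Combining the two options gives the upper bound in (1).

**Corollary 4.3.** *Under (2), Algorithm 1 attains $q\le1/2$ with probability at least $1-\delta$, using*
$$m=\mathcal O\Big(\gamma^{-1}\min\{\sqrt d,\gamma^{-1}\}\,\log^2\frac n{\gamma\delta}\Big)$$
*factorizations.*

*Proof.* If $d\ge\gamma^{-2}$, use RAND with $m=\lceil16\gamma^{-2}\log(n^2/\delta)\rceil$. Otherwise use STRAT, noting that $d\le\sqrt d/\gamma$ and $L=\mathcal O(\log(n/\gamma\delta))$. ∎

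### 4.3 Nearly commuting families

Suppose that step $t$ of RAND actually solves with $A(\mu^{(t)})+E_t$, where $\|E_t\|_2\le\epsilon$. The $E_t$ may depend on all random choices. They can thus represent both a loss of commutativity and the backward errors of the solves.

**Proposition 4.4.** *Let $\mathcal A$ be diagonalizable, $s=1$ and $0<\delta<1$. Set*
$$B=(2m^2n/\delta)^{2/\gamma},\qquad a=r_1\sqrt{\delta/(2mnd)},\qquad \chi=4mB^2\kappa_2(X)/a .$$
*If $\chi\epsilon\le1$, then with probability at least $1-\delta$ the perturbed sweep $T=(A(\mu^{(m)})+E_m)^{-1}\cdots(A(\mu^{(1)})+E_1)^{-1}$ satisfies*
$$\big\|X^{-1}TX/f(\lambda^{(1)})-e_1e_1^*\big\|_2\le q+\chi\epsilon .$$

*Proof.* Let $M_t=(\mu^{(t)}\cdot\lambda^{(1)})X^{-1}A(\mu^{(t)})^{-1}X$. These matrices are diagonal, and $\|M_m\cdots M_1-e_1e_1^*\|_2=q$.

By (6) with $\theta=\gamma/2$ and a union bound, all products of consecutive $M_t$ have norm at most $B$, except with probability $\delta/2$. By the density bound in Section 2.2, all $|\mu^{(t)}\cdot\lambda^{(j)}|$ are at least $a$, except with probability $\delta/2$.

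The perturbation then replaces $M_t$ by $(I+G_t)M_t$, with $\|G_t\|_2\le g:=2\kappa_2(X)\epsilon/a$. Expanding the product and using $mBg\le1$, we find that it changes by at most $B((1+Bg)^m-1)\le2mB^2g=\chi\epsilon$. ∎

For constant $\gamma$, errors are amplified only polynomially. For small $\gamma$, the bound allows a loss of $\mathcal O(\gamma^{-1}\log(mn/\delta))$ digits. For STRAT, the amplification depends on the order of the solves, which we do not analyze.

## 5 A lower bound on the number of factorizations

We now take $s=1$ and $\rho=1$, and consider families $A_k=X\operatorname{diag}(\lambda^{(1)}_k,\dots,\lambda^{(n)}_k)X^{-1}$ with $X=[x_1\ \cdots\ x_n]$.

**Definition 5.1.** A *Krylov-type method* with $K$ steps generates vectors $v_1,\dots,v_K\in\mathbb C^n$ and returns an estimate $\widehat\lambda\in\mathbb C^d$. Each $v_i$ is one of the following:

- a new starting vector $X\omega$, with $\omega$ an independent standard complex Gaussian vector;
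- a product $(A(\mu)-\sigma I)y$;
- a solve $(A(\mu)-\sigma I)^{-1}y$.

Here $y$ is a linear combination of earlier vectors. The type of step, $\mu$, $\sigma$, $y$ and finally $\widehat\lambda$ may be arbitrary measurable functions of the earlier vectors and a random seed. The *number of factorizations* is the number of distinct pairs $(\mu,\sigma)$ used in solves.

This covers block and restarted rational Krylov methods with adaptive shifts, as well as Rayleigh quotient iterations. It does not cover products with adjoints, starting vectors of other kinds, or methods that exploit additional structure.

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $0<\gamma\le1/16$, $n\ge CK^6$ and*
$$D=\min\{d,\lfloor(8\gamma)^{-2}\rfloor\}.$$
*There is a distribution of diagonalizable commuting families with $r_1=1-\gamma$ and $r_2=\dots=r_n=1$ on which*
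$$\operatorname{Prob}\big(\|\widehat\lambda-\lambda^{(1)}\|_2\le1/4\big)\le1/4$$
*for every Krylov-type method with $K$ steps that*

*(a) uses at most $c\sqrt D/(\gamma\log D)$ factorizations, or*

*(b) uses the same $\mu$ in all solves, with any number of shifts.*

We set $A_k=0$ for $k>D$ and work in $\mathbb C^D$. Solves with multiples of the identity can be discarded. The distribution is as follows:

- $\lambda^{(1)}$ is uniform on the sphere of radius $1-\gamma$;
- $\lambda^{(2)},\dots,\lambda^{(n)}$ are uniform on the unit sphere;
- $X$ has standard complex Gaussian entries.

All of these are independent. The proof has two parts. A rational function with few polar hyperplanes cannot be large on most of the inner sphere while being small on the outer one. Without such amplification, the method learns almost nothing about $\lambda^{(1)}$.

### 5.1 Discs that avoid the poles

**Lemma 5.3.** *Let $H_1,\dots,H_m$ be affine hyperplanes in $\mathbb C^D$. Suppose that (a) $m\le c\sqrt D/(\gamma\log D)$, or (b) they are all parallel. Let $\mathcal F$ be a set of rational functions whose numerators and denominators have degree at most $K$, and whose denominators vanish only on $\bigcup_tH_t$. Set $\Lambda(z)=\sup_{R\in\mathcal F}|R(z)|^2$.*

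*If $z_-$ and $z_+$ are uniform on the spheres of radii $1-\gamma$ and $1$, then for every $\varepsilon>0$,*
$$\operatorname{Prob}(\Lambda(z_-)>\varepsilon)\le\tfrac1{12}+70e^8K\operatorname{Prob}(\Lambda(z_+)>\varepsilon/4).$$

*Proof.* We construct a random disc that contains $z_-$, has its boundary on the unit sphere, and usually avoids all $H_t$. We begin with case (a).

*Construction.* Put
$$\nu=D^{-1/2},\qquad h^2=\big(1-(1-\gamma)^2\big)/\nu,\qquad h_0^2=(1-\gamma)^2-h^2 .$$
Then $h^2\le2\gamma\sqrt D\le1/4$, $h_0^2\ge1/2$ and $h_0^2+h^2(1+\nu)=1$. Let $w$ be a uniform unit vector and $\eta$ a uniform unit vector in $w^\perp$. By unitary invariance, we may take $z_-=h_0w+h\eta$.

Let $l=\lfloor(D-1)/2\rfloor$ and $k=D-1-l$. Then $k\ge l$, $k\ge D/3$ and $l+1\ge D/2$. Select the $l$ hyperplanes nearest to $h_0w$, or all of them if $m<l$. Choose, measurably in $w$, a $k$-dimensional subspace $W\subset w^\perp$ parallel to the selected hyperplanes. Given $w$, we can write
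$$\eta=\sqrt\beta\,\eta_1+\sqrt{1-\beta}\,\eta_2 .$$
Here $\eta_1$ and $\eta_2$ are uniform unit vectors in $W$ and in its orthogonal complement within $w^\perp$, $\beta\sim\mathrm{Beta}(k,l)$, and the three are independent. If $l=0$, then $\beta=1$ and the second term is absent. Define
$$p=h_0w+h\sqrt{1-\beta}\,\eta_2,\qquad \xi=h\sqrt{\beta+\nu}\,\eta_1 .$$
The disc $\{p+\zeta\xi:|\zeta|\le1\}$ contains $z_-$, and its boundary lies on the unit sphere.

*Distribution of the boundary.* For an independent uniform angle $\phi$, set
$$z'=p+e^{i\phi}\xi=h_0w+h\sqrt{1+\nu}\,\Big(\sqrt{\beta'}\,e^{i\phi}\eta_1+\sqrt{1-\beta'}\,\eta_2\Big),\qquad\beta'=\frac{\beta+\nu}{1+\nu}.$$
If $\beta'$ had the distribution $\mathrm{Beta}(k,l)$, then $z'$ would be uniform on the unit sphere. The density of $\beta'$ relative to $\mathrm{Beta}(k,l)$, expressed in terms of $\beta$, is
$$(1+\nu)^l\Big(1-\frac{\nu(1-\beta)}{\beta+\nu}\Big)^{k-1}.\tag{7}$$
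This is nondecreasing in $\beta$. Let $\beta_*=\min\{1,(k+3\sqrt D)/(k+l)\}$, so that $\beta_*\ge1/2$. For $\beta\le\beta_*$, the logarithm of (7) is at most
$$\frac{\nu}{\beta_*+\nu}\Big((k+l)\beta_*-k+l\nu+1-\beta_*\Big)\le2\nu\Big(3\sqrt D+\frac{\sqrt D}2+\frac12\Big)\le8 .$$
Hence the law of $z'$, restricted to $\{\beta\le\beta_*\}$, is at most $e^8$ times the law of $z_+$. The variable $(k+l)\beta$ has mean $k$ and variance $kl/(k+l+1)\le D/4$. Chebyshev's inequality gives $\operatorname{Prob}(\beta>\beta_*)\le1/36$.

*Avoiding the hyperplanes.* We may assume $m\ge1$. Write $H_t=\{z:a_t\cdot z=\sigma_t\}$ with $\|a_t\|_2=1$. The variable $u_t=h_0\,a_t\cdot w-\sigma_t$ has density at most $2D/\pi$, and $|u_t|$ is the distance from $h_0w$ to $H_t$.

The expected number of $t$ with $|u_t|^2\le1/(144m)$ is at most $D/72\le(l+1)/36$. Except with probability $1/36$, all these hyperplanes are therefore selected. A selected hyperplane is parallel to $\xi$. It meets the doubled disc $\{p+\zeta\xi:|\zeta|\le2\}$ only if it contains $z_-$, which has probability zero.

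Any $H_t$ can meet the doubled disc only if
$$|u_t|\le h\,\big|a_t\cdot\sqrt{1-\beta}\,\eta_2\big|+2\sqrt2\,h\,|a_t\cdot\eta_1| .$$
One of the two moduli on the right must then be at least $|u_t|/(4h)$. Given $w$, they come from linear functionals of norm at most one, applied to $\eta$ and to $\eta_1$. By (4), the conditional probability of a hit is at most $2\exp(1-D|u_t|^2/(48h^2))$.

We integrate this over $|u_t|^2>1/(144m)$ and sum over $t$. The probability that one of these more distant hyperplanes meets the doubled disc is at most
$$192e\,mh^2\exp\Big(-\frac{D}{6912\,mh^2}\Big).$$
Since $mh^2\le2cD/\log D$, this is at most $1/36$ for all $D\ge2$ when $c$ is small enough.

*Conclusion.* Let $\mathcal G$ be the event that $\beta\le\beta_*$ and the doubled disc avoids all $H_t$. We have shown that $\operatorname{Prob}(\mathcal G)\ge11/12$.

On $\mathcal G$, suppose that $|R(z_-)|^2>\varepsilon$ for some $R\in\mathcal F$. Lemma A.2, applied to $\zeta\mapsto R(p+\zeta\xi)$, shows that $\Lambda(z')>\varepsilon/4$ for a fraction at least $1/(70K)$ of the angles $\phi$. Therefore
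$$\operatorname{Prob}(\mathcal G,\ \Lambda(z_-)>\varepsilon)\le70K\operatorname{Prob}(\mathcal G,\ \Lambda(z')>\varepsilon/4)\le70e^8K\operatorname{Prob}(\Lambda(z_+)>\varepsilon/4).$$

In case (b), use the same construction with $h_0=0$, $h=1-\gamma$, $\nu=h^{-2}-1$ and $\eta$ uniform in all of $\mathbb C^D$. Let $W$ be the subspace of dimension $D-1$ parallel to the hyperplanes, so that $k=D-1$ and $l=1$. Almost surely no hyperplane meets the doubled disc, and (7) is at most $1+\nu\le e^8$ for all $\beta$. The conclusion follows as before. ∎

### 5.2 Hiding an eigenvalue from an adaptive method

Let $\omega^{(j)}\in\mathbb C^K$ collect the $j$th entries of the Gaussian vectors reserved for starting steps. Every generated vector has the form
$$v_i=\sum_{j=1}^nR_i(\lambda^{(j)},\omega^{(j)})\,x_j.\tag{8}$$
The function $R_i(z,\omega)$ is linear in $\omega$, rational in $z$, and determined by the seed and $v_1,\dots,v_{i-1}$. The $R_i$ have a common denominator, which is a product of at most $K$ of the forms $\mu\cdot z-\sigma$ used in solves. Their numerators have degree at most $K$ in $z$.

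We may assume that $R_1,\dots,R_K$ are linearly independent. Indeed, the method can form the result of a redundant step by itself, and unused steps can be filled with starting vectors.

Let $\mathbb P$ denote probability in the actual experiment. Let $\mathbb P_0$ refer to the experiment in which the term $j=1$ is omitted from (8). Under $\mathbb P_0$, everything the method sees is independent of $(\lambda^{(1)},\omega^{(1)})$.

In both experiments, the vectors $b_i=(R_i(\lambda^{(j)},\omega^{(j)}))_{j\ge2}$ are almost surely well defined and linearly independent. To see this, note that it holds almost surely for any fixed independent functions, because a nonzero polynomial vanishes only on a null set of a sphere. By induction, the earlier vectors have a Lebesgue density given the eigenvalues and the $\omega^{(j)}$, so choosing the functions adaptively does not change this. Define
$$\Lambda=\max_{0\ne R\in\operatorname{span}\{R_i\}}\ \frac{|R(\lambda^{(1)},\omega^{(1)})|^2}{\sum_{j\ge2}|R(\lambda^{(j)},\omega^{(j)})|^2}.$$

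**Lemma 5.4.** *Let $\lambda^{(1)}$ be uniform on any sphere centered at $0$. For every $\varepsilon>0$ and every event $\mathcal E$ determined by the eigenvalues, the seed and $v_1,\dots,v_K$,*
$$\big|\mathbb P(\mathcal E,\ \Lambda\le\varepsilon)-\mathbb P_0(\mathcal E,\ \Lambda\le\varepsilon)\big|\le\sqrt n\,\varepsilon/2 .$$

*Proof.* Condition on the eigenvalues, the $\omega^{(j)}$ and the seed. Apply Gram–Schmidt to the $b_i$, and apply the same linear operations to the $R_i$ and $v_i$. This invertible transformation of the observations is the same in both experiments. It yields
$$\widehat v_i=c_ix_1+g_i\quad\text{under }\mathbb P,\qquad\widehat v_i=g_i\quad\text{under }\mathbb P_0 .$$
The scalar $c_i$ is a function of the earlier observations, and $\sum_i|c_i|^2=\Lambda$. The vector $g_i$ is $[x_2\ \cdots\ x_n]$ times a unit vector orthogonal to those used before. It is therefore standard Gaussian and independent of $x_1,g_1,\dots,g_{i-1}$.

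We modify the $c_i$ so that $\sum_i|c_i|^2=\varepsilon$ always holds. When the running sum would first exceed $\varepsilon$, we shrink the current coefficient to reach equality and set later ones to zero. An additional observation $K+1$ supplies any remaining deficit. The first $K$ observations are unchanged on $\{\Lambda\le\varepsilon\}$, and this event can be recognized from the modified observations. It thus suffices to bound the total variation distance between the modified experiments.

Put $y=\sum_i\overline{c_i}\,\widehat v_i$. Given $x_1$, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is $\exp(2\operatorname{Re}x_1^*y-\varepsilon\|x_1\|_2^2)$. Averaging over $x_1$ gives
$$(1+\varepsilon)^{-n}\exp\big(\|y\|_2^2/(1+\varepsilon)\big).$$
Under $\mathbb P_0$, the summands of $y$ are martingale differences, so $\mathbb E_0\|y\|_2^2=n\varepsilon$. The relative entropy of $\mathbb P_0$ with respect to $\mathbb P$ is therefore
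$$n\Big(\log(1+\varepsilon)-\frac\varepsilon{1+\varepsilon}\Big)\le\frac{n\varepsilon^2}2 .$$
Pinsker's inequality completes the proof. ∎

*Proof of Theorem 5.2.* Set $\varepsilon=K^{1/2}n^{-3/4}\le1$. Let $\mathbb P'$ and $\mathbb P_0'$ denote the two experiments with $\lambda^{(1)}$ drawn from the *unit* sphere instead.

Under $\mathbb P'$, the triples $(\lambda^{(j)},\omega^{(j)},x_j)$ are independent and identically distributed, and (8) is symmetric in them. Consider the orthogonal projector onto the range of the $n\times K$ matrix $[R_i(\lambda^{(j)},\omega^{(j)})]_{j,i}$. Its diagonal entries sum to $K$ and have equal expectations. The first of them is $\Lambda/(1+\Lambda)$. Markov's inequality and Lemma 5.4 give
$$\mathbb P'(\Lambda>\varepsilon/4)\le\frac{5K}{n\varepsilon},\qquad\mathbb P_0'(\Lambda>\varepsilon/4)\le\frac{5K}{n\varepsilon}+\frac{\sqrt n\,\varepsilon}8 .$$

Under $\mathbb P_0$ and $\mathbb P_0'$, condition on everything except $\lambda^{(1)}$. This fixes the hyperplanes used in solves and the functions $R(\cdot,\omega^{(1)})$, which we normalize so that the denominator in the definition of $\Lambda$ is one. Applying Lemma 5.3 and averaging, we obtain
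$$\mathbb P_0(\Lambda>\varepsilon)\le\frac1{12}+70e^8K\Big(\frac{5K}{n\varepsilon}+\frac{\sqrt n\,\varepsilon}8\Big).$$

Let $\mathcal S$ be the event $\|\widehat\lambda-\lambda^{(1)}\|_2\le1/4$. Under $\mathbb P_0$, the estimate is independent of $\lambda^{(1)}$. The eight points $e^{i\pi t/4}\lambda^{(1)}$, $t=0,\dots,7$, have the same distribution and are more than $1/2$ apart. Hence $\mathbb P_0(\mathcal S)\le1/8$. Lemma 5.4, applied to the complement of $\mathcal S$, now gives
$$\mathbb P(\mathcal S)\le\mathbb P_0(\mathcal S)+\mathbb P_0(\Lambda>\varepsilon)+\frac{\sqrt n\,\varepsilon}2\le\frac18+\frac1{12}+\mathcal O(K^{3/2}n^{-1/4}).$$
This is at most $1/4$ when $C$ is large enough. ∎

On the distribution just considered, $\kappa_2(X)$ and the initial error are polynomial in $n$ with high probability. Algorithm 1, applied to the $D$ nonzero matrices, is then a Krylov-type method that succeeds after $\mathcal O(\log n)$ sweeps and $D$ products. When $n$ is a sufficiently large fixed power of $1/\gamma$, its number of steps satisfies $n\ge CK^6$. Corollary 4.3 and Theorem 5.2(a) then agree up to a power of $\log(1/\gamma)$, which establishes (1).

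## 6 Two-parameter eigenvalue problems

Consider the problem
$$A_{i0}x_i=\lambda_1A_{i1}x_i+\lambda_2A_{i2}x_i,\qquad i=1,2,$$
with $p\times p$ matrices. Its operator determinants [1] are
$$\begin{aligned}\Delta_0&=A_{11}\otimes A_{22}-A_{12}\otimes A_{21},\\ \Delta_1&=A_{10}\otimes A_{22}-A_{12}\otimes A_{20},\\ \Delta_2&=A_{11}\otimes A_{20}-A_{10}\otimes A_{21}.\end{aligned}$$
If $\Delta_0$ is invertible, the eigenvalues of the problem are the joint eigenvalues of the commuting matrices $\Delta_0^{-1}\Delta_1$ and $\Delta_0^{-1}\Delta_2$, of size $n=p^2$. Computing all of them by a dense eigensolver, as in [9], costs $\mathcal O(p^6)$ operations.

Meerbergen and Plestenjak [14] use that a solve with $\Delta_2$ is a Sylvester equation. The same is true for every shifted combination. For $\mu_2\ne0$, set $B_i=A_{i0}-(\sigma/\mu_2)A_{i2}$ and $C_i=A_{i1}-(\mu_1/\mu_2)A_{i2}$. Expanding the products gives
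$$\mu_1\Delta_1+\mu_2\Delta_2-\sigma\Delta_0=\mu_2\,(C_1\otimes B_2-B_1\otimes C_2).$$
A solve in Algorithm 1 is therefore a product with $\Delta_0$ followed by a generalized Sylvester equation. This takes $\mathcal O(p^3)$ operations per vector [5], with the usual operation count for the QZ algorithm. Theorem 4.2 gives $m=\mathcal O(\gamma^{-1}\log(p/\gamma\delta))$ and $q\le e^{-\gamma m/8}$, so Lemma 2.1 yields the following.

**Corollary 6.1.** *Suppose that $\Delta_0$ is invertible, all eigenvalues are semisimple, and (2) holds with known $\rho,\gamma$ and with $s\le p$. With probability at least $1-\delta$, STRAT reduces the error $\|Z(V)\|_F$ for the $s$ eigenvalues nearest to the target by a factor $\epsilon\in(0,1)$ in*
$$\mathcal O\Big(\frac{s\,p^3}\gamma\,\log\frac p{\gamma\delta\epsilon}\Big)$$
*operations in exact arithmetic.*

No definiteness is required, and the starting matrix only needs to have $Y_1^*V$ invertible.

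## 7 Conclusions

Changing the random linear combination during the iteration extends shift-and-invert to targets in $\mathbb C^d$. One factorization suffices for a single matrix. For two or more matrices, Krylov-type methods need the number (1), and Algorithm 1 attains it up to logarithmic factors. The precise logarithms remain open, as do a roundoff analysis of STRAT and a lower bound for methods with access to adjoints. We have not tested the algorithm numerically or optimized the constants.

## Appendix A. Two estimates in one complex variable

**Lemma A.1.** *Draw one point $\sigma_i$ independently and uniformly from each of the $M=N^2$ cells of the unit disc. For $w\in\mathbb C$, let $S=\sum_i\log|w-\sigma_i|$. With $\psi$ as in Section 4.2 and an absolute constant $C_1$,*
$$\mathbb ES=\frac M2\big(\psi(|w|^2)-1\big),\qquad\log\mathbb E\,e^{\theta(S-\mathbb ES)}\le C_1\theta^2\log2M\quad(|\theta|\le1).$$

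*Proof.* The cells have area $\pi/N^2$, so $\mathbb ES/M$ is the mean of $\log|w-\sigma|$ over the disc. The mean over the circle $|\sigma|=r$ is $\log\max\{|w|,r\}$. Integration against $2r\,dr$ gives the first formula.

Each cell has diameter at most $(1+2\pi)/N<8/N$. Consider a cell at distance $t/N$ from $w$, and let $Y$ be its centered contribution to $S$.

If $t\ge1$, then $Y$ ranges over an interval of length at most $8/t$. Hoeffding's lemma gives $\log\mathbb Ee^{\theta Y}\le8\theta^2/t^2$.

If $t<1$, then $T=N|w-\sigma_i|$ satisfies $T\le9$ and $\operatorname{Prob}(T\le x)\le x^2$. Hence $\mathbb Ee^{\frac32|\log T|}$ is bounded by an absolute constant. Consequently $\mathbb Ee^{\theta Y}\le1+\theta^2\,\mathbb E[Y^2e^{|Y|}]=1+\mathcal O(\theta^2)$.

By comparing areas, at most $(t+8)^2$ cells lie within distance $t/N$ of $w$. The $i$th nearest cell thus has $\max\{1,t\}\ge\sqrt i/9$ and contributes $\mathcal O(\theta^2/i)$. Summing over $i\le M$ proves the claim. ∎

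The next lemma is a crude form of Bernstein's inequality for rational functions; see [3] for sharp versions.

**Lemma A.2.** *Let $\varphi$ be a rational function of degree at most $K$, where $K\ge1$, without poles in $|\zeta|\le2$. Let $M$ be the maximum of $|\varphi|$ on the closed unit disc. Then $|\varphi|\ge M/2$ on a fraction at least $1/(70K)$ of the unit circle.*

*Proof.* Write the poles, including those at infinity, as $1/\overline{a_i}$ with $|a_i|\le1/2$. Set $B(\zeta)=\prod_i(\zeta-a_i)/(1-\overline{a_i}\zeta)$. The maximum principle for $\varphi/B$ outside the unit disc gives $|\varphi|\le M|B|$ there.

For $|\zeta|\le1+1/(4K)$, each factor of $B$ has modulus at most $1+1/K$. Hence $|\varphi|\le eM$ on this larger disc. Cauchy's estimate gives $|\varphi'|\le4eKM$ on the unit circle. Thus $|\varphi|\ge M/2$ on an arc of length $1/(4eK)$ centered at a point where the maximum is attained. Finally, $8\pi e<70$. ∎
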